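# A Short Proof of the Loss Bound for Large Margin Hierarchical Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the worst case loss bound for Hieron, the hierarchical classification algorithm of Dekel, Keshet and Singer. We write the competing classifier as the sum of the algorithm's steps and one extra step, and expand its squared norm. Every term of the expansion is non-negative, and the bound follows with its original hypotheses and constant. No potential function, projection theorem or duality is used. We also give a self-contained proof of the generalization bound for the batch algorithm on separable distributions, and improve its rate from $1/\sqrt m$ to $1/m$.

## 1. Introduction

In hierarchical classification the labels are the vertices of a tree, and a wrong prediction costs its distance from the correct label. Dekel, Keshet and Singer (2004) proposed an online algorithm for this problem, called Hieron. Their main theorem (Thm. 1 there and here) bounds its cumulative squared hinge-loss on any sequence that is separable with suitable margins. From this theorem they derive a bound on the cumulative tree distance and a generalization bound for a batch variant.

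The original proof follows the squared distance between the current classifier and a competitor. It bounds the decrease on each round by a theorem on projections (Censor & Zenios, 1997). This method goes back to the work of Agmon (1954) and Motzkin and Schoenberg (1954) on linear inequalities. The simplest version we know, and the work closest to ours, is the Passive-Aggressive analysis of Crammer et al. (2006, Lemma 1), which replaces the projection theorem by a calculation. It bounds the total decrease from above by telescoping. It then expands each decrease into two terms of opposite signs, substitutes the step size to obtain a lower bound, and compares the two bounds. Shalev-Shwartz and Singer (2007) measure progress by a dual objective instead.

The proof given here needs no measure of progress and no pair of bounds. It expands a single square and checks a single sign: after an update, the algorithm has exactly the required margin, while the competitor has at least that margin. The resulting identity can also be obtained by summing the per-round identities behind the earlier proofs. Our contribution is thus a more direct route to the same inequality. The argument of Crammer et al. is already short, so the saving over it is modest.

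For the batch algorithm, Dekel et al. invoke Azuma's inequality, following Cesa-Bianchi et al. (2004). Faster rates are known to follow from finer martingale inequalities (Zhang, 2005; Cesa-Bianchi & Gentile, 2008; van der Hoeven et al., 2023). We observe that, because the *total* loss is bounded, a few lines of direct calculation can replace these inequalities. The calculation is the classical argument of Garsia (1973) and Neveu (1975), and we claim no novelty for it. See Kühn and Schilling (2022) for an exposition and Osękowski (2010) for related sharp inequalities.

Sec. 2 fixes notation. Sec. 3 recalls the algorithm and proves the main theorem. Sec. 4 treats the batch setting and is not needed for the main theorem.

## 2. Problem Setting

Let $\mathcal X\subseteq\mathbb R^n$ be the set of instances, and let the label set $\mathcal Y$ consist of the $k\ge2$ vertices of a rooted tree. Write $\mathcal P(v)$ for the set of vertices on the path from the root to $v$. The tree distance between two labels is $\gamma(u,v)=|\mathcal P(u)\,\Delta\,\mathcal P(v)|$.

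A classifier is given by vectors $\mathbf w^v\in\mathbb R^n$, one for each label. As in Dekel et al., we regard them as the blocks of one vector $\mathbf w$, so that $\|\mathbf w\|^2=\sum_v\|\mathbf w^v\|^2$. The classifier predicts

$$f_{\mathbf w}(\mathbf x)=\operatorname*{argmax}_{v\in\mathcal Y}\sum_{u\in\mathcal P(v)}\mathbf w^u\cdot\mathbf x ,$$

with ties broken by a fixed rule.

Let $\mathbf z(\mathbf x,y,r)$ be the vector whose blocks are $\mathbf x$ on $\mathcal P(y)\setminus\mathcal P(r)$, $-\mathbf x$ on $\mathcal P(r)\setminus\mathcal P(y)$, and zero elsewhere. Then $\mathbf w\cdot\mathbf z(\mathbf x,y,r)$ is the score of $y$ minus the score of $r$, and

$$\|\mathbf z(\mathbf x,y,r)\|^2=\gamma(y,r)\,\|\mathbf x\|^2 . \tag{1}$$

A vector $\boldsymbol\omega$ *separates* the example $(\mathbf x,y)$ if

$$\boldsymbol\omega\cdot\mathbf z(\mathbf x,y,r)\ \ge\ \sqrt{\gamma(y,r)}\qquad\text{for all } r\in\mathcal Y. \tag{2}$$

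This is the margin requirement in Eq. (4) of Dekel et al. For $r=y$ both sides are zero.

## 3. An Online Loss Bound

In this notation the online algorithm reads as follows.

> **Algorithm 1** (Online Hieron). Set $\mathbf w_1=\mathbf 0$. For $i=1,\dots,m$:
>
> - Given $\mathbf x_i$, predict $\hat y_i=f_{\mathbf w_i}(\mathbf x_i)$, and then observe $y_i$.
> - Put $\gamma_i=\gamma(y_i,\hat y_i)$ and $\mathbf z_i=\mathbf z(\mathbf x_i,y_i,\hat y_i)$.
> - Incur the loss $\ell_i=[\sqrt{\gamma_i}-\mathbf w_i\cdot\mathbf z_i]_+$.
> - Set $\mathbf w_{i+1}=\mathbf w_i+\alpha_i\mathbf z_i$, where $\alpha_i=\ell_i/\|\mathbf z_i\|^2$.

Here $[a]_+=\max\{a,0\}$, and $\alpha_i=0$ when $\ell_i=0$. The update is well defined on separated examples, since $\ell_i>0$ implies $\hat y_i\ne y_i$, and then $\mathbf z_i\neq\mathbf 0$ by Eq. (2).

**Theorem 1** (Dekel, Keshet and Singer). *Suppose that $\boldsymbol\omega$ separates $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)$, and that $\|\mathbf x_i\|\le R$ and $\gamma_i\le\gamma_{\max}$ for all $i$. Then*

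$$\sum_{i=1}^m\ell_i^2\ \le\ \gamma_{\max}R^2\sum_{v\in\mathcal Y}\|\boldsymbol\omega^v\|^2 .$$

*Proof.* To the steps $\mathbf d_i=\alpha_i\mathbf z_i$ append one more, $\mathbf d_{m+1}=\boldsymbol\omega-\mathbf w_{m+1}$. The steps now add up to $\boldsymbol\omega$, and those after the $i$th add up to $\boldsymbol\omega-\mathbf w_{i+1}$. Squaring the sum gives

$$\|\boldsymbol\omega\|^2=\sum_{i=1}^{m+1}\|\mathbf d_i\|^2+2\sum_{i=1}^m\alpha_i\,\mathbf z_i\cdot(\boldsymbol\omega-\mathbf w_{i+1}). \tag{3}$$

Every term on the right is non-negative, because whenever $\alpha_i>0$,

$$\mathbf z_i\cdot\mathbf w_{i+1}=\mathbf z_i\cdot\mathbf w_i+\ell_i=\sqrt{\gamma_i}\ \le\ \mathbf z_i\cdot\boldsymbol\omega .$$

Hence, by Eq. (1),

$$\sum_{i=1}^m\ell_i^2=\sum_{i=1}^m\|\mathbf z_i\|^2\|\mathbf d_i\|^2\ \le\ \gamma_{\max}R^2\|\boldsymbol\omega\|^2 .\qquad\square$$

The predicted label has the highest score, so $\mathbf w_i\cdot\mathbf z_i\le0$ and $\ell_i^2\ge\gamma_i$. This gives the bound of Dekel et al. on the tree induced error.

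**Corollary 1.** *With the hypotheses of Thm. 1, $\ \sum_{i=1}^m\gamma(y_i,\hat y_i)\le\gamma_{\max}R^2\|\boldsymbol\omega\|^2$.*

The proof of Thm. 1 is valid in any inner product space, so it covers Mercer kernels. It also makes no use of how $\hat y_i$ is chosen, and the theorem therefore holds for any choice of these labels.

## 4. Batch Learning and Generalization

Now let the examples be drawn independently from a distribution $\mathcal D$, and define

$$\ell_{\max}(\mathbf w,\mathbf x,y)=\max_{r\in\mathcal Y}\Big[\sqrt{\gamma(y,r)}-\mathbf w\cdot\mathbf z(\mathbf x,y,r)\Big]_+ .$$

Batch Hieron runs Algorithm 1 with $\hat y_i$ chosen to attain this maximum, so that $\ell_i=\ell_{\max}(\mathbf w_i,\mathbf x_i,y_i)$. It returns the classifier $f$ given by the average of $\mathbf w_1,\dots,\mathbf w_{m+1}$. We write $\operatorname{err}(f)=\mathbb E_{(\mathbf x,y)\sim\mathcal D}[\gamma(y,f(\mathbf x))]$.

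Dekel et al. assume a competitor with zero loss on the random training set. We take this to mean that a fixed $\boldsymbol\omega$ separates the training set with probability one, or equivalently that it separates $\mathcal D$-almost every example. This matches their proof, which applies Thm. 1 to a fresh example as well. A weaker reading is discussed at the end of the section.

**Theorem 2.** *Suppose that $\boldsymbol\omega$ separates $\mathcal D$-almost every example, that $\|\boldsymbol\omega^v\|\le B$ for all $v$, that $\|\mathbf x\|\le R$ on $\mathcal X$, and that $\gamma\le\gamma_{\max}$. Let $\lambda=kB^2R^2\gamma_{\max}$, $\mathcal L=\sum_{i=1}^m\ell_i^2$ and $0<\delta<1$. With probability at least $1-\delta$,*

$$\operatorname{err}(f)\ \le\ \lambda\min\Big\{1,\frac{1+\log(1/\delta)}{m+1}\Big\}\ \le\ \frac{\mathcal L+\lambda}{m+1}+\lambda\sqrt{\frac{2\log(1/\delta)}{m}} .$$

The last expression is the bound in Thm. 2 of Dekel et al.

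*Proof.* The second inequality follows from $\min\{1,a+b\}\le a+\sqrt b$ for $a,b\ge0$.

For the first, run the algorithm on one more independent example. Put $X_i=\ell_i^2/\lambda$ for $i\le m+1$, so that $\sum_iX_i\le1$ almost surely by Thm. 1. Let $\mu_i$ be the conditional expectation of $X_i$ given the first $i-1$ examples. Write $A_i=\mu_1+\dots+\mu_i$ and $A=A_{m+1}$.

Taking $r=f_{\mathbf w}(\mathbf x)$ in the definition of $\ell_{\max}$ shows that $\gamma(y,f_{\mathbf w}(\mathbf x))\le\ell^2_{\max}(\mathbf w,\mathbf x,y)$. The right side is convex in $\mathbf w$, and so

$$\operatorname{err}(f)\ \le\ \frac1{m+1}\sum_{i=1}^{m+1}\mathbb E_{(\mathbf x,y)\sim\mathcal D}\big[\ell_{\max}^2(\mathbf w_i,\mathbf x,y)\big]\ =\ \frac{\lambda A}{m+1}. \tag{4}$$

Since $A\le m+1$, it remains to show that $\Pr(A>1+t)\le e^{-t}$ for $t=\log(1/\delta)$.

We follow Garsia and Neveu. For $s\ge0$ let $G(s)=\mathbb E[A-s]_+=\int_s^\infty\Pr(A>u)\,du$. The terms $\mu_i$ with $A_i\le s$ add up to at most $s$, and each $A_i$ is determined by the first $i-1$ examples. Therefore

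$$G(s)\ \le\ \mathbb E\sum_i\mu_i\mathbf 1_{\{A_i>s\}}\ =\ \mathbb E\sum_iX_i\mathbf 1_{\{A_i>s\}}\ \le\ \Pr(A>s),$$

where the last step uses $A_i\le A$ and $\sum_iX_i\le1$. Thus $G(0)\le1$, and the Lipschitz function $G$ satisfies $G\le-G'$ almost everywhere. It follows that $e^sG(s)$ is non-increasing, and Markov's inequality gives $\Pr(A>1+t)\le G(t)\le e^{-t}$. $\square$

We close with the weaker reading, in which only the observed sample is known to be separable. Call a sequence *separable* if some $\boldsymbol\omega$ with all $\|\boldsymbol\omega^v\|\le B$, possibly depending on the sequence, separates it. Here our argument does not recover the constants of Dekel et al. for every $m$ and $\delta$. It does keep the faster rate: with no separability assumption on $\mathcal D$,

$$\Pr\Big(\text{the training set is separable and }\operatorname{err}(f)>\frac{10\lambda\,(1+\log(1/\delta))}{m+1}\Big)\le\delta. \tag{5}$$

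To prove this we may assume $BR\ge1$, since otherwise Eq. (2) fails for every example when $r$ is a neighbor of $y$. Hence $\gamma_{\max}\le\lambda$. Let $j\le m+1$ be the largest index such that the first $j-1$ examples are separable, say by $\boldsymbol\omega$. Thm. 1 gives $\sum_{i<j}\ell_i^2\le\lambda$. Eq. (3), applied to these examples, gives $\|\boldsymbol\omega-\mathbf w_j\|\le\|\boldsymbol\omega\|$, so that

$$\ell_j\le\sqrt{\gamma_{\max}}+2\|\boldsymbol\omega\|\,\|\mathbf z_j\|\le3\sqrt\lambda .$$

The variables $X_i=\mathbf 1_{\{i\le j\}}\,\ell_i^2/(10\lambda)$ therefore add up to at most $1$, and the tail bound above holds for the corresponding sum $A$. The event $\{i\le j\}$ is determined by the first $i-1$ examples, and $j=m+1$ when the training set is separable. In that case Eq. (4) holds with $10\lambda$ in place of $\lambda$, which proves Eq. (5).
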